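# A Short Proof of the Error Bound for the Influence of Graph Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence functions predict how a trained model responds to a change in its data. For Simple Graph Convolution (SGC), Chen, Li, Liu and Hong bounded the error of this prediction when an edge is deleted. Their proof passes through a Newton step, and their bound is a sum of two terms. We give a proof of a few lines: the true change and the predicted change lie in one Euclidean ball, whose diameter is the second of the two terms. The first term and the Lipschitz assumption on the Hessian are therefore unnecessary. A graph with one edge shows that the resulting constant is optimal.

## 1 Introduction

A graph convolutional model mixes the features of neighboring nodes, so deleting one edge can alter many training inputs at once. Chen et al. (2023) adapted influence functions (Hampel, 1974; Koh and Liang, 2017) to this situation for SGC (Wu et al., 2019). Their main theorem, Theorem 4.1 of their paper, bounds the distance between the estimated parameter change and the change obtained by retraining.

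Their proof inserts a one-step Newton approximation between these two vectors. It bounds the distance from the Newton step to the retrained model by an integral Taylor remainder and a Lipschitz condition on the Hessian. It then bounds the distance from the Newton step to the estimate by comparing two inverse matrices. This leads to a question:

> *Can the estimated and the actual influence of an edge be compared directly?*

They can, because both satisfy the same quadratic inequality, and its solution set is a ball. That a retrained model lies in such a ball is known from Okumura et al. (2015). Our observation is that the influence estimate lies in the ball too, and that this already proves the theorem. We make three contributions:

- We prove the theorem of Chen et al. from first-order optimality and one completion of a square.
- The same argument removes the first term of their bound and their Lipschitz assumption.
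- We show that **(1)** the remaining constant is optimal, and **(2)** for losses other than that of SGC, the strong convexity used in both proofs cannot simply be omitted.

## 2 Preliminaries

Parameters are regarded as vectors, $\|\cdot\|$ is the Euclidean norm, and all derivatives are taken in $\theta$. A prime always marks a quantity after the edge removal.

**Simple Graph Convolution.** Let $G=(V,E)$ have adjacency matrix $\mathbf A$ and features $\mathbf X\in\mathbb R^{|V|\times D}$. Put $\tilde{\mathbf A}=\mathbf A+\mathbf I$, with degree matrix $\tilde{\mathbf D}$. For a fixed $k\ge1$, the representation $\mathbf z_v$ of node $v$ is its row in $(\tilde{\mathbf D}^{-1/2}\tilde{\mathbf A}\tilde{\mathbf D}^{-1/2})^k\mathbf X$. With $K$ classes, the parameters are $\theta=(\mathbf W,\mathbf b)\in\mathbb R^{D\times K}\times\mathbb R^K$. The loss is the cross-entropy

$$
\ell(\mathbf z,y;\theta)=\log\sum_{c=1}^K e^{(\mathbf W^\top\mathbf z+\mathbf b)_c}-(\mathbf W^\top\mathbf z+\mathbf b)_y, \tag{1}
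$$

which is smooth and convex in $\theta$. Given $N\ge 1$ labeled nodes $V_{\rm train}$ and $\lambda>0$, the trained model $\hat\theta$ is the unique minimizer of

$$
F(\theta)=\frac1N\sum_{v\in V_{\rm train}}\ell(\mathbf z_v,y_v;\theta)+\frac\lambda2\|\theta\|^2 .
$$

We write $\mathbf H=\nabla^2F(\hat\theta)$. This is the model of Chen et al. (2023, Section 2).

**Strong Convexity.** A differentiable function $f$ is $\mu$-strongly convex if

$$
\langle\nabla f(\theta_1)-\nabla f(\theta_2),\,\theta_1-\theta_2\rangle\ge\mu\|\theta_1-\theta_2\|^2\qquad\text{for all }\theta_1,\theta_2 .
$$

A convex function satisfies this with $\mu=0$. Hence a convex function plus $\frac\lambda2\|\theta\|^2$ satisfies it with $\mu=\lambda$.

## 3 Modeling the Influence of an Edge

Delete an edge $e_{ij}$. Let $\mathbf z'_v$ be the new representations, $F'$ the objective built from them, and $\hat\theta'$ its minimizer. Let $L=\{v\in V_{\rm train}:\mathbf z'_v\ne\mathbf z_v\}$ be the set of affected training nodes, and put

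$$
\mathbf g=\sum_{v\in L}\Big(\nabla\ell(\mathbf z'_v,y_v;\hat\theta)-\nabla\ell(\mathbf z_v,y_v;\hat\theta)\Big).
$$

The two objectives differ only in the terms indexed by $L$, and each has zero gradient at its own minimizer. Thus

$$
\nabla F'(\hat\theta)=\mathbf g/N,\qquad \nabla F'(\hat\theta')=\mathbf 0 . \tag{2}
$$

Chen et al. define the actual influence, the estimated influence and the error by

$$
\mathcal I^*(-e_{ij})=\hat\theta'-\hat\theta,\qquad
\mathcal I(-e_{ij})=-\mathbf H^{-1}\mathbf g,\qquad
\mathrm{Err}(-e_{ij})=\|\mathcal I^*(-e_{ij})-\mathcal I(-e_{ij})\| .
$$

## 4 Theoretical Error Bounds

Let $\sigma_{\min}\ge0$ be the least eigenvalue among the Hessians of the individual training losses at $\hat\theta$. Let $\sigma'_{\min}\ge0$ be the corresponding number at $\hat\theta'$. Nothing below depends on whether the latter Hessians are evaluated with $\mathbf z_v$ or with $\mathbf z'_v$. The theorem of Chen et al. states that, if the Hessian of $\ell$ is $C$-Lipschitz in $\theta$, then

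$$
\mathrm{Err}(-e_{ij})\le
\frac{N^3C\,\|\mathbf g\|^2}{\big(N\lambda+(N-|L|)\sigma_{\min}+\sigma'_{\min}|L|\big)^3}
+\frac{N\,\|\mathbf g\|}{N\lambda+(N-|L|)\sigma_{\min}+\min(\sigma_{\min},\sigma'_{\min})|L|}. \tag{3}
$$

The second term equals $\|\mathbf g\|/\mu$, where

$$
\mu=\lambda+\frac{(N-|L|)\sigma_{\min}+|L|\min(\sigma_{\min},\sigma'_{\min})}{N}\ \le\ \lambda+\sigma_{\min}.
$$

**Theorem 4.1.** *For SGC on any attributed graph, any $\lambda>0$ and any edge $e_{ij}$,*

$$
\mathrm{Err}(-e_{ij})\le\|\mathbf g\|/\mu . \tag{4}
$$

*In particular, (3) holds. The same is true when (1) is replaced by any twice differentiable convex loss for which $F'$ is $\mu$-strongly convex.*

*Proof.* The loss (1) does not change when the same number is added to every entry of $\mathbf b$. Its Hessian is therefore singular everywhere, so $\sigma_{\min}=\sigma'_{\min}=0$ and $\mu=\lambda$. Hence $F'$ is $\mu$-strongly convex in both cases of the theorem.

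Put $\mathbf u=\hat\theta'-\hat\theta$ and $\mathbf w=-\mathbf H^{-1}\mathbf g$. Strong convexity and (2) give

$$
\mu\|\mathbf u\|^2\le-\tfrac1N\langle\mathbf g,\mathbf u\rangle\le-\langle\mathbf g,\mathbf u\rangle, \tag{5}
$$

where the second step holds because the middle term is nonnegative. Since $\mathbf H\succeq(\lambda+\sigma_{\min})\mathbf I\succeq\mu\mathbf I$, we also have

$$
\mu\|\mathbf w\|^2\le\langle\mathbf H\mathbf w,\mathbf w\rangle=-\langle\mathbf g,\mathbf w\rangle .
$$

Completing the square,

$$
\mu\|\mathbf x\|^2\le-\langle\mathbf g,\mathbf x\rangle
\quad\Longleftrightarrow\quad
\Big\|\mathbf x+\frac{\mathbf g}{2\mu}\Big\|\le\frac{\|\mathbf g\|}{2\mu}.
$$

So $\mathbf u$ and $\mathbf w$ lie in one ball of diameter $\|\mathbf g\|/\mu$. ∎

**Remark 4.2.** We record five points about the statement and the proof.

**(1) Other losses.** For SGC the theorem has no extra hypothesis. For other losses, its hypothesis is implied by the one used in Step I of the original proof. That step takes $F'$ to be strongly convex with modulus $\lambda+\big((N-|L|)\sigma_{\min}+|L|\sigma'_{\min}\big)/N\ge\mu$. Proposition 5.2 shows that (3) can fail for a general convex loss without such a hypothesis.

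**(2) Normalization.** We used the estimate exactly as Chen et al. print it. The derivative at $t=0$ of the minimizer of $F+t(F'-F)$ is that estimate divided by $N$. To cover this convention, stop at the middle term of (5) and replace $\mathbf g$ by $\mathbf g/N$ in the rest of the proof. This gives

$$
\big\|\mathcal I^*(-e_{ij})-\tfrac1N\mathcal I(-e_{ij})\big\|\le\frac{\|\mathbf g\|}{N\mu}. \tag{6}
$$

Thus (3) holds under either convention.

**(3) The center of the ball.** Bounding $\|\mathbf u\|$ and $\|\mathbf w\|$ separately gives only $(1+1/N)\|\mathbf g\|/\mu$. This exceeds the right side of (3) for small nonzero $\mathbf g$, so it does not prove the theorem. Centering at $-\mathbf g/(2\mu)$ removes the excess.

**(4) Other edits.** The proof does not use how $\mathbf z'$ arises from $\mathbf z$. It applies unchanged to any simultaneous deletions and insertions of edges.

**(5) What the bound says.** The zero vector also lies in the ball. So (3) and (4) control the absolute error, but neither shows that the error is small relative to the influence itself.

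## 5 Examples

Two small graphs mark the limits of Theorem 4.1. Neither is needed for its proof, and the computations are in Appendix A.

### 5.1 Optimality of the Constant

**Proposition 5.1.** *There is an SGC instance on a single edge for which the ratio of the left side to the right side tends to $1$ as $\lambda\to0$, in both (4) and (6).*

### 5.2 The Role of Strong Convexity

The numbers $\sigma_{\min}$ and $\sigma'_{\min}$ describe the curvature at only two parameter values. For SGC this is harmless, since both vanish. For other losses they may overstate the curvature between the two minimizers.

**Proposition 5.2.** *If (1) is replaced by the one-parameter logistic loss $\log(1+e^{-yz\theta})$, then (3) fails on a three-node graph for all sufficiently small $\lambda$. In this example every training loss is strictly convex and has a Lipschitz Hessian.*

## 6 Related Works

**Influence Functions.** The estimate and the bound (3) are due to Chen et al. (2023), and we know of no other published proof of (3). Their decomposition through the one-step Newton approximation (Pregibon, 1981) is the one Koh et al. (2019) used for removing groups of samples. Giordano et al. (2019) prove finite-sample bounds for reweighted estimating equations, and Rubinstein and Hopkins (2025) work under local curvature assumptions. Another standard route integrates the Hessian along a segment and compares inverse matrices; see He et al. (2026, Appendix C.2.3) for a recent instance. These analyses control how the Hessian varies, and they can yield higher-order bounds that ours does not. The proof above shows that (3) needs no such control.

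**Locating a Retrained Model.** The closest argument to ours is that of Okumura et al. (2015). For $\ell_2$-regularized linear classifiers, they enclose the retrained parameters in a ball computed from the old solution, and use it to bound predictions. The first inequality of (5), read as a ball, is their enclosure, which we rederived above. It is also an instance of the classical firm nonexpansiveness of resolvents of monotone operators (Minty, 1962). The shift invariance of the softmax loss is standard. What we add is the use of one ball for both the retrained model and the influence estimate.

**Graph Unlearning.** Related Hessian-based updates are used to remove nodes and edges from trained graph models (Chien et al., 2022; Wu et al., 2023). Their aim is to unlearn data efficiently, while ours is the inequality (3).

## 7 Conclusions

The error bound of Chen et al. for edge removal in SGC follows from one quadratic inequality shared by the actual and the estimated influence. The proof needs no Newton step, Taylor remainder or comparison of inverse Hessians. It gives the bound without its first term, under both normalizations of the estimate, and with an optimal constant.

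## A Proofs for the Examples

*Proof of Proposition 5.1.* Take two training nodes joined by an edge, with scalar features $1,-1$ and labels $1,2$. Then $N=K=2$ and $\mu=\lambda$.

Before the removal, convolution averages the two features, so $z_1=z_2=0$. The losses do not depend on $\mathbf W$, and their bias gradients cancel at $\theta=\mathbf 0$. Hence $\hat\theta=\mathbf 0$, and $\mathbf H$ is block diagonal with $\mathbf W$-block $\lambda\mathbf I$.

After the removal, $z'_1=1$ and $z'_2=-1$. The vector $\mathbf g$ has $\mathbf W$-part $(-1,1)$ and zero bias part. Thus $\|\mathbf g\|=\sqrt2$ and $\mathcal I(-e_{12})=-\mathbf g/\lambda$. Since the loss is nonnegative,

$$
\tfrac\lambda2\|\hat\theta'\|^2\le F'(\hat\theta')\le F'(\mathbf 0)=\log2 .
$$

For $\varepsilon\in\{1,1/N\}$, the triangle inequality now gives

$$
\frac{\|\mathcal I^*(-e_{12})-\varepsilon\,\mathcal I(-e_{12})\|}{\varepsilon\|\mathbf g\|/\lambda}\ \ge\ 1-\frac{\sqrt{\lambda\log2}}{\varepsilon}.
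$$

The right side tends to $1$ as $\lambda\to0$, and the left side is at most $1$ by (4) and (6). ∎

*Proof of Proposition 5.2.* Take nodes $v_1,v_2,v_3$ with scalar features $1,-1,3$ and the single edge $e_{23}$. Train on $v_1$ and $v_2$, with labels $+1$ and $-1$. Then $(z_1,z_2)=(1,1)$ and $(z'_1,z'_2)=(1,-1)$, so $N=2$ and $L=\{v_2\}$. The objectives are

$$
F(\theta)=\tfrac12\log(1+e^{-\theta})+\tfrac12\log(1+e^{\theta})+\tfrac\lambda2\theta^2,
\qquad
F'(\theta)=\log(1+e^{-\theta})+\tfrac\lambda2\theta^2 .
$$

With $p=1/(1+e^{-\theta})$, each training loss has second derivative $p(1-p)>0$ and third derivative $p(1-p)(1-2p)$. We may therefore take $C=1/4$.

Since $F$ is even, $\hat\theta=0$. This gives $\sigma_{\min}=1/4$, $\mathbf g=-1$ and $\mathcal I(-e_{23})=1/(\lambda+1/4)\in(0,4)$. As $(N-|L|)\sigma_{\min}=1/4$ and $\sigma'_{\min}\ge0$, the right side of (3) is at most $512C+8=136$ for every $\lambda>0$.

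On the other hand, the retrained parameter satisfies $\hat\theta'(1+e^{\hat\theta'})=1/\lambda$. As $\lambda\to0$ we get $\hat\theta'\to\infty$, and so $\mathrm{Err}(-e_{23})\ge\hat\theta'-4\to\infty$. ∎
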